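\documentclass[11pt]{article}
\usepackage{times}
\usepackage[english]{babel}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\ep}{\epsilon}

\begin{document}
\title{\huge The Worst-Case Cost of Limited Pulsing for an Online Seller under Concave Reputational Pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the model of Bradonji\'c, Causley and Cohen, an online seller moves a spare capacity $\ep<1$ between advertising and processing as often as she likes. We ask what she loses if she may switch only $N$ times. For every positive, bounded, nondecreasing, concave $C^1$ price function and every $N$, we show that the worst case over discount rate, volatility and mean reversion of the ratio of unrestricted to restricted profit is at least
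\[
\Gamma(\ep)=\frac{1+\ep\sqrt{2/(1-\ep)}}{1+\ep}=1+(\sqrt2-1)\ep+O(\ep^2).
\]
The bound holds even if she may follow an arbitrary pre-planned pulsing schedule and revise it $N$ times. It is exact: the worst-case ratio equals $\Gamma(\ep)$ for all $N\ge N_0(\ep)$. The extremal examples have small noise and an exponentially small discount rate, and in that limit we determine the whole trade-off between profit and number of switches. In the reduced model of the same authors, which has no mean reversion, the worst-case ratio tends to $1$ as $N\to\infty$.
\end{abstract}

\section{Introduction}

We consider a single seller in an online market, whose price depends on her reputation. Following Bradonji\'c, Causley and Cohen~\cite{BCC}, reputation obeys a stochastic Nerlove--Arrow equation~\cite{NA}, and the business ends when reputation reaches zero. The seller can use her spare capacity either to build reputation or to speed up payments. The optimal strategy in~\cite{BCC} \emph{pulses}: it changes activity whenever reputation crosses a switching point. This is derived in closed form for a reduced model and computed numerically for the full one.

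A diffusion that reaches a level crosses it infinitely often, so no person can follow this strategy. It is natural to seek a stronger result, in which a pre-planned schedule or a limited number of switches is nearly optimal whatever the market parameters. The appendix of~\cite{BCC} finds a gain of order $\ep$ over doing nothing, where $\ep$ is the spare capacity. That comparison is made at maximal reputation, where the optimal control is constant, so it does not tell us what the switching itself is worth.

We determine how far such a strengthening can go, for $\ep<1$ and bounded concave prices. In the full model, no fixed number of switches or schedule revisions guarantees more than the fraction $1/\Gamma(\ep)$ of the optimal profit (Theorem~\ref{thm:lower}). A number of switches depending only on $\ep$ does guarantee this fraction (Theorem~\ref{thm:upper}). The lower bound holds for each price function separately, including the empirical one of Mink and Seifert~\cite{MS} used in~\cite{BCC}. In the reduced model, by contrast, the guaranteed fraction tends to $1$ (Theorem~\ref{thm:approx}). Thus the two models, which give similar pictures of the optimal strategy, differ in how well it can be imitated.

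The gap comes from mean reversion combined with the risk of closure. A patient seller who cannot react to bad luck must protect herself by maintaining a high reputation. One who reacts can maintain a lower reputation, which is cheaper. Theorem~\ref{thm:trade} computes the lowest safe level for each budget in a small-noise limit.

The closest earlier results concern piecewise constant approximation of controls. Krylov~\cite{Kry} and Jakobsen, Picarelli and Reisinger~\cite{JPR} prove additive error bounds, with constants depending on the coefficients and the horizon. Our question concerns the relative error, uniformly in the parameters, in a problem with absorption. Xia and Yao~\cite{XY} solve a two-mode advertising problem for an Ornstein--Uhlenbeck process with switching costs and no absorption. Arcaklioglu and Eksin~\cite{AE} show, for a different reputation model with an average-reward objective, that holding one level is optimal in the fluid limit. Unrestricted bang-bang optimality for bounded withdrawals from an absorbed diffusion is proved in~\cite{GMRR}. Among the ideas we use, the integration by parts in Lemma~\ref{lem:profit} comes from the theory of most rapid approach paths~\cite{SS}, and the exponential exit rates are those of Freidlin and Wentzell~\cite{FW}; see~\cite{FT} for controlled exit probabilities. The comparison of reactive with scheduled intervention is familiar from event-triggered control~\cite{AB}.

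Section~\ref{sec:model} defines the restricted strategies and gives three estimates. Section~\ref{sec:value} proves the trade-off and the lower bound, and treats the reduced model. Section~\ref{sec:sharp} proves that the constant is exact, and Section~\ref{sec:concl} concludes. The construction of approximating strategies is in the Appendix.

\section{Limited Pulsing Mechanism}
\label{sec:model}

\subsection{Mathematical Formulation}

Fix $\ep\in(0,1)$. Let $\mathcal H$ be the class of bounded, nondecreasing, concave $C^1$ functions $h:[0,\infty)\to(0,\infty)$. We often use that such functions satisfy
\[
h(\theta y)\ge\theta h(y)\quad(0\le\theta\le1),\qquad yh'(y)\le h(y).
\]
Let $B$ be an $(\mathcal F_t)$-Brownian motion. A control is a progressively measurable process $\mu$ with values in $[-\ep,\ep]$. For $\rho,\sigma>0$ and $\kappa,\beta\ge0$, reputation and profit are
\begin{equation}\label{eq:model}
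dR_t=(\beta+\mu_t-\kappa R_t)\,dt+\sigma\,dB_t,\quad R_0=x>0,\qquad
J(\mu)=\E\int_0^\tau e^{-\rho t}(1-\mu_t)h(R_t)\,dt,
\end{equation}
where $\tau$ is the first time that $R=0$. When convenient, we let $R$ continue after $\tau$. Put $V=\sup_\mu J(\mu)$.

The \emph{full model} of~\cite{BCC} is the case $\beta=0$. Its two price functions,
\[
A_0+A_1\Big(1-\frac1{\ln(e+y)}\Big)\qquad\text{and}\qquad A_0+A_1\frac{y}{1+y}\qquad(A_0,A_1>0),
\]
belong to $\mathcal H$. The \emph{reduced model} has state $dY=(1-Y)(\mu\,dt+\sigma\,dB)$ and price $A_0+A_1Y$. Under $R=-\ln(1-Y)$ it becomes \eqref{eq:model} with $\kappa=0$, $\beta=\sigma^2/2$ and $h(y)=A_0+A_1(1-e^{-y})$, which is also in $\mathcal H$.

We define two restricted values. Both use stopping times $0=T_0\le T_1\le\cdots\uparrow\infty$, which may be infinite.
\begin{itemize}
\item $V_N$ is the supremum of $J$ over strategies with \emph{at most $N$ switches}. Here $T_{N+1}=\infty$, and on $[T_i,T_{i+1})$ the control equals an $\mathcal F_{T_i}$-measurable constant in $[-\ep,\ep]$.
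\item $\bar V_N$ is the supremum of $J$ over strategies with \emph{revision budget $N$}. On $[T_i,T_{i+1})$ the control follows a schedule chosen at time $T_i$, that is, an $\mathcal F_{T_i}\otimes\mathcal B([0,\infty))$-measurable function of $(\omega,t)$. We require only that $\E\sum_{i\ge1}e^{-\rho T_i}\le N$.
\end{itemize}
A schedule may pulse arbitrarily often, and $V_N\le\bar V_N\le V$. We prove impossibility results for the larger class and construct strategies in the smaller one.

The path of $R$ is nondecreasing in $x$ and in $\mu$. Hence $V$ is nondecreasing in $x$, and comparison with $\mu\equiv\ep$ gives
\begin{equation}\label{eq:trivial}
V\le\frac{1+\ep}{1-\ep}\,V_0 .
\end{equation}
We also use the standard dynamic programming inequality~\cite{FS}: the conditional expected profit after a stopping time, discounted to that time, is at most $V$ evaluated at the current reputation.

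\subsection{Estimates for the Rescaled Model}

In the full model with $\kappa>0$, replace $R_t$ by $\kappa R_{t/\kappa}$. This multiplies all values by $\kappa$ and changes the data by
\begin{equation}\label{eq:scale}
(\kappa,\rho,\sigma,x,h)\longmapsto\big(1,\ \rho/\kappa,\ \sigma\sqrt\kappa,\ \kappa x,\ h(\cdot/\kappa)\big).
\end{equation}
For the rest of this section, $\kappa=1$ and $\beta=0$. For $y,\lambda\in[0,\ep]$ define
\[
F(y)=(1-y)h(y),\qquad I(y)=2\ep y-y^2,\qquad \varphi(\lambda)=\ep-\sqrt{\ep^2-\lambda^2}.
\]
Then $I(\varphi(\lambda))=\lambda^2$, and $\varphi(\lambda)<\lambda$ for $0<\lambda<\ep$. Given a control and $b\in(0,\ep)$, write
\[
D=\E\int_0^\tau e^{-\rho t}dt,\qquad k=\E e^{-\rho\tau}=1-\rho D,\qquad S_b=\E\int_0^\tau e^{-\rho t}(b-R_t)^+dt .
\]
The first estimate bounds the profit in terms of the time spent at low reputation.

\begin{lemma}\label{lem:profit}
Let $m^*$ maximize $F$ on $[b,\ep]$. Every control satisfies
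\[
J\le F(m^*)D+h(m^*)\Big[S_b+\frac{\sigma^2D+(1+x)^2}{b}\Big].
\]
\end{lemma}

\begin{proof}
Let $\hat h\ge h$ be the tangent line to $h$ at $m^*$. Its slope is at most $h(m^*)/b$. Put $H(y)=\int_0^y\hat h\ge0$. It\^o's formula for $e^{-\rho t}H(R_t)$ gives
\[
J\le\E\int_0^\tau e^{-\rho t}(1-\mu_t)\hat h(R_t)\,dt
=H(x)+\E\int_0^\tau e^{-\rho t}\Big[(1-R_t)\hat h(R_t)+\frac{\sigma^2}{2}h'(m^*)-\rho H(R_t)\Big]dt .
\]
By concavity, $(1-y)\hat h(y)\le F(m^*)+F'(m^*)(y-m^*)$ for all $y$.

If $F'(m^*)<0$, then $m^*=b$ and $F'(m^*)(y-m^*)\le h(b)(b-y)^+$. Otherwise $F'(m^*)(y-m^*)=F'(m^*)(y-\ep)$ and $0\le F'(m^*)\le h(m^*)/b$. In that case we use $\E\int_0^\tau e^{-\rho t}(R_t-\ep)\,dt\le x$, which follows from It\^o's formula for $e^{-\rho t}R_t$. Finally, $H(x)+xh(m^*)/b\le h(m^*)(1+x)^2/b$.
\end{proof}

The second estimate shows that time at low reputation carries a risk of closure, under any control.

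\begin{lemma}\label{lem:low}
Let $K_b=\sigma^4e^{I(b)/\sigma^2}/\big(4(\ep-b)^3\big)$. If $2\rho K_b\le b$, then every control satisfies $S_b\le2K_b\,k$.
\end{lemma}

\begin{proof}
Define $u\in C^2$ by $u=0$ on $[b,\infty)$ and
\[
u'(y)=-\frac2{\sigma^2}\int_y^be^{(I(z)-I(y))/\sigma^2}(b-z)\,dz\qquad(0\le y\le b).
\]
Then $u'\le0$ and $\frac{\sigma^2}2u''+(\ep-y)u'=(b-y)^+$. In particular $u$ is convex, so $u(y)\le u(0)(b-y)^+/b$. Since $I'\ge2(\ep-b)$ on $[0,b]$,
\[
u(0)\le\frac2{\sigma^2}\int_0^be^{-I(y)/\sigma^2}dy\int_0^be^{I(z)/\sigma^2}(b-z)\,dz\le K_b .
\]
As $\mu u'\ge\ep u'$, It\^o's formula gives $u(0)k-u(x)\ge S_b-\rho u(0)S_b/b\ge S_b/2$.
\end{proof}

The third estimate concerns constant controls. Here and below, $c$ and $C$ are positive constants that may change from line to line.

\begin{lemma}\label{lem:const}
Let $\delta>0$, $m\in[\delta,\ep]$, $x\in[\delta,1/\delta]$ and $\rho,\sigma\le1/2$. For $\mu\equiv m$, with $C$ depending only on $\delta$,
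\begin{align}
k&\le\frac{C}{\rho\sigma}e^{-m^2/\sigma^2}+C\sigma^2,\label{eq:k}\\
\rho J&\ge F(m)\big(1-k-C\rho-C\sigma\big),\label{eq:c1}\\
\rho J&\ge(1-m)h(y)\big(1-k-C\rho-C\sigma^2\big)\qquad(0\le y\le m-\delta).\label{eq:c2}
\end{align}
\end{lemma}

\begin{proof}
Without absorption, $R_t$ is Gaussian with mean $m_t=m+(x-m)e^{-t}\ge\delta$ and variance at most $\sigma^2/2$. Thus $\PP_x(R_t\le0)\le C\sigma e^{-m_t^2/\sigma^2}$. Moreover, $m_t^2\ge m^2-2\sigma^2$ for $t\ge2\ln(1/\sigma)$. It follows that
\[
p(x):=\int_0^\infty e^{-\rho t}\PP_x(R_t\le0)\,dt\le\frac{C\sigma}{\rho}e^{-m^2/\sigma^2}+C\sigma^4 .
\]
The strong Markov property gives $p(x)=k\,p(0)$. Since $\PP_0(R_t\le0)\ge c$ for $t\le\sigma^2$, we have $p(0)\ge c\sigma^2$. This proves \eqref{eq:k}.

Next, $\E(R_t-m)^2\le Ce^{-2t}+\sigma^2/2$. Inequality \eqref{eq:c1} follows from $h(z)\ge h(m)(1-|z-m|/\delta)$, and \eqref{eq:c2} from $h(z)\ge h(y)(1-(z-m)^2/\delta^2)$. Both hold for all $z\ge0$.
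\end{proof}

\section{Value of a Pulsing Budget}
\label{sec:value}

\subsection{Full Model}

We first find the value of about $\rho^{-\alpha}$ switches to a patient seller with small noise.

\begin{theorem}\label{thm:trade}
In the full model, fix $h\in\mathcal H$, $x>0$, $\kappa>0$, $\lambda\in(0,\ep)$ and $\alpha\in[0,1]$. Let $\sigma\to0$, and let $\rho$ and $N$ vary so that
\[
\kappa\sigma^2\ln\frac1\rho\to\lambda^2,\qquad\frac{\ln(N+1)}{\ln(1/\rho)}\to\alpha .
\]
Put
\[
m_\alpha=\lambda\sqrt{1-\alpha}+\ep-\sqrt{\ep^2-\alpha\lambda^2}\in(0,\ep),\qquad v_\alpha=\max_{m_\alpha\le m\le\ep}(1-m)h(m/\kappa).
\]
Then $\rho V_N\to v_\alpha$, $\rho\bar V_N\to v_\alpha$ and $\rho V\to v_1$.
\end{theorem}

\begin{proof}
By \eqref{eq:scale} we may take $\kappa=1$. Let $a=\varphi(\lambda\sqrt\alpha)$. Then $I(a)=\alpha\lambda^2$ and $m_\alpha=a+\lambda\sqrt{1-\alpha}$.

\emph{Upper bounds on profit.} For $0<b<m_1$ we have $\rho K_b\to0$. Lemmas~\ref{lem:profit} and~\ref{lem:low}, followed by $b\uparrow m_1$, give $\limsup\rho V\le v_1$. Now let $\alpha<1$ and $0<b<m_\alpha$. By Lemma~\ref{lem:profit}, it suffices to show that $\rho S_b\to0$ uniformly over strategies with revision budget $N$.

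Choose $d\in(0,\lambda\sqrt{1-\alpha})$ with $a+d>b$. Then choose $a'\in(a,\ep)$ and $L>0$ such that
\begin{equation}\label{eq:margin}
I(a')+\frac{d^2}{1-e^{-2L}}<\lambda^2 .
\end{equation}
For $t\ge L$, consider the reputation at time $t$ that would result from keeping the schedule in force at time $t-L$ and ignoring absorption. It equals $M_t+\xi_t$, where $M_t$ is $\mathcal F_{t-L}$-measurable and
\[
\xi_t=\sigma\int_{t-L}^te^{-(t-u)}dB_u
\]
is independent of $\mathcal F_{t-L}$. The variance of $\xi_t$ is $\sigma^2(1-e^{-2L})/2$. Thus $q=\PP(\xi_t\le-d)$ does not depend on $t$, and $\sigma^2\ln q\to-d^2/(1-e^{-2L})$.

Let $E_t$ be the event that $\tau$ or a revision time lies in $(t-L,t]$. The budget implies
\begin{equation}\label{eq:budget}
\int_L^\infty e^{-\rho t}\PP(E_t)\,dt\le L(N+1).
\end{equation}
On $\{\tau>t-L\}\setminus E_t$ we have $\tau>t$ and $R_t=M_t+\xi_t$. Therefore
\begin{align*}
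q\,\PP(\tau>t-L,\ M_t\le a+d)&\le\PP(\tau>t,\ R_t\le a)+\PP(E_t),\\
\PP(\tau>t,\ R_t<b)&\le\PP(\tau>t-L,\ M_t\le a+d)+\PP(E_t)+\PP(\xi_t<b-a-d).
\end{align*}
The last probability tends to $0$. For small $\sigma$, Lemma~\ref{lem:low} applies at $a'$ and gives
\[
\int_0^\infty e^{-\rho t}\PP(\tau>t,\ R_t\le a)\,dt\le\frac{S_{a'}}{a'-a}\le\frac{2K_{a'}}{a'-a}.
\]
Combining these bounds with \eqref{eq:budget},
\[
\frac{\rho S_b}{b}\le\rho L+\frac\rho q\Big[\frac{2K_{a'}}{a'-a}+2L(N+1)\Big]+o(1).
\]
The bracket is $O(e^{I(a')/\sigma^2})$, since $\sigma^2\ln(N+1)\to I(a)<I(a')$. By \eqref{eq:margin}, the right side tends to $0$.

\emph{Strategies attaining the bounds.} Fix $m\in(m_\alpha,\ep)$. It remains to find strategies with at most $N$ switches and $\liminf\rho J\ge F(m)$. The case $\alpha=1$ then also gives the lower bound for $V$. If $\alpha=0$, the constant control $m$ works by Lemma~\ref{lem:const}.

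Let $\alpha>0$, and for now ignore absorption and the budget. The seller uses the level $m$ during \emph{quiet periods}. Whenever $R$ falls to $a$, she starts a \emph{rescue}, using the level $\ep$ until $R$ returns to $m$. She begins with a rescue if $x<m$, and with a quiet period otherwise.

Choose $d$ with $\lambda\sqrt{1-\alpha}<d<\min(m-a,\lambda)$, and put $\rho'=e^{-d^2/\sigma^2}$ and $n=\lceil\rho'/(\rho\sigma)\rceil$. Apply \eqref{eq:k} to $R-a$, with level $m-a$ and discount rate $\rho'$. It shows that, for small $\sigma$, each quiet period lasts longer than $1/\rho'$ with probability at least $1/2$. These lengths are independent and $n\to\infty$. So with probability tending to $1$, the first $n$ quiet periods have total length at least $1/(4\rho\sigma)$.

By the scale function formula, a rescue started at $y\in(0,m)$ reaches $0$ with probability
\[
\frac{\int_y^me^{-I(z)/\sigma^2}dz}{\int_0^me^{-I(z)/\sigma^2}dz}\le Ce^{-I(y)/\sigma^2}.
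\]
Since $\sigma^2\ln n\to\lambda^2-d^2<\alpha\lambda^2=I(a)$, we have $ne^{-I(a)/\sigma^2}\to0$, and $2n\le N$ eventually. Hence, with probability tending to $1$, the seller survives to time $1/(4\rho\sigma)$ and makes at most $N$ switches before then. Imposing absorption, and freezing the control after $N$ switches, therefore affects a set of measure $o(1)$ under $\rho e^{-\rho t}dt\,d\PP$.

For the unmodified strategy, $\mu_t\ge m$, with strict inequality only when $R_t\le m$. Thus $(R_t-m)(\mu_t-R_t)\le-(R_t-m)^2$, which gives $\E(R_t-m)^2\le(x-m)^2e^{-2t}+\sigma^2/2$. By It\^o's formula,
\[
\rho\,\E\int_0^\infty e^{-\rho t}(\mu_t-m)\,dt=\rho(m-x)+\rho(1+\rho)\,\E\int_0^\infty e^{-\rho t}(R_t-m)\,dt\longrightarrow0 .
\]
So $R_t$ and $\mu_t$ both tend to $m$ in probability under $\rho e^{-\rho t}dt\,d\PP$. As $h$ is bounded and continuous, $\rho J\to F(m)$.
\end{proof}

\begin{remark}
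Differentiation shows that $m_\alpha$ is strictly decreasing in $\alpha$. If $h'(0)<\kappa h(0)$, then $(1-m)h(m/\kappa)$ is strictly decreasing on $[0,\ep]$, so $v_\alpha<v_1$ for all $\alpha<1$. In this limit, asymptotic optimality then requires a budget of at least $\rho^{-1+o(1)}$. The condition holds for the calibration $\kappa=1$, $h(y)=1+0.15\,y/(1+y)$ of~\cite{BCC}.
\end{remark}

The constant
\[
\Gamma=\Gamma(\ep)=\frac{1+\ep\sqrt{2/(1-\ep)}}{1+\ep}>1
\]
satisfies $\ep\sqrt{1+\Gamma^2}=\Gamma-1+\ep$. By the Cauchy--Schwarz inequality, $\sqrt{\ep^2-\lambda^2}+\Gamma\lambda\le\Gamma-1+\ep$. Equivalently,
\begin{equation}\label{eq:gamma}
1-\varphi(\lambda)\le\Gamma\,(1-\lambda)\qquad(0\le\lambda\le\ep),
\end{equation}
with equality at $\lambda^*=\ep\Gamma/\sqrt{1+\Gamma^2}\in(0,\ep)$. This leads to our lower bound.

\begin{theorem}\label{thm:lower}
In the full model, for every $h\in\mathcal H$, $x>0$ and $N\ge0$,
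\[
\sup_{\rho,\sigma,\kappa>0}\frac{V}{\bar V_N}\ge\Gamma(\ep).
\]
\end{theorem}

\begin{proof}
Fix $\kappa$ and apply Theorem~\ref{thm:trade} with $\lambda=\lambda^*$ and $\alpha=0$. It gives
\[
\frac V{\bar V_N}\longrightarrow\frac{\max_{\varphi(\lambda^*)\le m\le\ep}(1-m)h(m/\kappa)}{\max_{\lambda^*\le m\le\ep}(1-m)h(m/\kappa)} .
\]
As $\kappa\to0$, $h(m/\kappa)$ tends to $h(\infty)$ uniformly on these intervals. The right side then tends to $(1-\varphi(\lambda^*))/(1-\lambda^*)=\Gamma$.
\end{proof}

For example, let $\ep=1/2$, so that $\lambda^*=2/5$. In the extremal limit, a seller with a fixed budget advertises at average rate $2/5$, while an unrestricted seller needs only $1/5$. The ratio of their profits is $\Gamma=4/3$. For the value $\ep=0.02$ used in~\cite{BCC}, we get $\Gamma=120/119$. As $\ep\to1$, $\Gamma$ tends to infinity.

\subsection{Reduced Model}

There is no such gap without mean reversion. We state this in the more general form needed in Section~\ref{sec:sharp}.

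\begin{theorem}\label{thm:approx}
Let $\delta_0>0$ and $h\in\mathcal H$, and assume one of the following:
\begin{itemize}
\item[(i)] $\rho\ge\delta_0\kappa$, with $\beta\ge0$, $\sigma>0$ and $x>0$ arbitrary;
\item[(ii)] $\kappa=1$, $\beta=0$, $\rho\le1$, $\sigma\ge\delta_0$ and $x\le1+\sigma$.
\end{itemize}
Then $V\le(1+CN^{-1/13})V_N$ for all $N\ge1$, where $C$ depends only on $\ep$ and $\delta_0$. In the reduced model, this bound holds for all parameters with $C$ depending only on $\ep$.
\end{theorem}

\begin{proof}
The Appendix constructs, from any control, a strategy with $N$ switches that has the required profit. The reduced model has $\kappa=0$, so it satisfies (i) with $\delta_0=1$.
\end{proof}

\section{Sharpness of the Lower Bound}
\label{sec:sharp}

We now show that the constant $\Gamma$ is reached with finitely many switches and no error term. This uses the powers of $\sigma$ in Lemmas~\ref{lem:low} and~\ref{lem:const}, in addition to their exponential rates.

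\begin{theorem}\label{thm:upper}
For every $\ep\in(0,1)$ there is an $N_0=N_0(\ep)$ such that, in the full model, $V\le\Gamma(\ep)V_{N_0}$ for all $h\in\mathcal H$, $\rho,\sigma,x>0$ and $\kappa\ge0$. Consequently, for every $h\in\mathcal H$, $x>0$ and $N\ge N_0$,
\[
\sup_{\rho,\sigma,\kappa>0}\frac V{V_N}=\sup_{\rho,\sigma,\kappa>0}\frac V{\bar V_N}=\Gamma(\ep).
\]
\end{theorem}

\begin{proof}
The second assertion follows from the first and Theorem~\ref{thm:lower}. Since $\Gamma>1$, Theorem~\ref{thm:approx} covers $\kappa=0$. We may therefore take $\kappa=1$.

\emph{Step 1: high initial reputation.} Let $x>x_2:=1+\sigma$, and let $\theta$ be the hitting time of $x_2$. Put
\[
w(y)=V(x_2)+\int_{x_2}^yh,\qquad g(y)=(1-y)h(y)+\frac{\sigma^2}2h'(y)-\rho w(y).
\]
Dynamic programming and It\^o's formula give
\[
J(\mu)\le\E\Big[\int_0^\theta e^{-\rho t}(1-\mu_t)h(R_t)\,dt+e^{-\rho\theta}V(x_2)\Big]=w(x)+\E\int_0^\theta e^{-\rho t}g(R_t)\,dt .
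\]
On $[x_2,\infty)$ the function $g$ is nonincreasing, and it is nonpositive because $h'(y)\le h(y)/y$. The right side is therefore largest for $\mu\equiv-\ep$, which minimizes both $R$ and $\theta$.

Let $P\ge0$ be the profit of this control up to $\theta$, and let $q=\E e^{-\rho\theta}$ under it. Then $V(x)\le P+qV(x_2)$ and $V_{N+1}(x)\ge P+qV_N(x_2)$. At the cost of one switch, we may thus assume $x\le1+\sigma$.

We shall find $\delta_0=\delta_0(\ep)\le1/2$ such that
\begin{equation}\label{eq:goal}
V\le\Gamma V_1\qquad\text{whenever }\rho,\sigma\le\delta_0\text{ and }x\le2 .
\end{equation}
Theorem~\ref{thm:approx} with this $\delta_0$ covers all the remaining parameters, once $N$ is so large that $1+CN^{-1/13}\le\Gamma$.

\emph{Step 2: low initial reputation.} Let $x<x_1:=\ep/2$. Let $Z$ be the reputation under $\mu\equiv\ep$, let $\theta$ now be its exit time from $(0,x_1)$, and put $\pi=\PP(Z_\theta=x_1)$. The drift of $Z$ on this interval is at least $x_1$, so $\E\theta\le\pi$. Every controlled reputation lies below $Z$, which gives
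\[
V(x)\le\pi\big(2h(\ep)+V(x_1)\big).
\]
Advertising until $\theta$ and then using a constant control gives
\[
V_1(x)\ge(\pi-\rho\E\theta)V_0(x_1)\ge\pi(1-\rho)V_0(x_1).
\]
To prove \eqref{eq:goal}, it is therefore enough to show that for all small $\rho$ and $\sigma$,
\[
\Lambda:=\frac{V(x)+2h(\ep)}{(1-\rho)V_0(x)}\le\Gamma\qquad\text{for all }x\in[\ep/2,2]\text{ and }h\in\mathcal H .
\]

\emph{Step 3: small discount rate and noise.} Suppose instead that $\Lambda>\Gamma$ along a sequence of data $(\rho,\sigma,x,h)$ with $\rho,\sigma\to0$. Pass to a subsequence on which $\sigma^2\ln(1/\rho)\to\lambda^2$, with $\lambda\in[0,\infty]$. For $b\in(0,\ep)$ let $m^*$ be as in Lemma~\ref{lem:profit}. Since $x\le2$ and $h(\ep)\le h(m^*)/b$, that lemma gives
\begin{equation}\label{eq:num}
V+2h(\ep)\le\sup_\mu\Big\{F(m^*)D+h(m^*)\Big[S_b+\frac{\sigma^2D+11}b\Big]\Big\}.
\end{equation}
We obtain a contradiction in each of three cases.

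\emph{Case $\lambda=0$.} Fix $b$. Using $D\le1/\rho$ and $S_b\le b/\rho$ in \eqref{eq:num},
\[
\rho\big(V+2h(\ep)\big)\le F(m^*)\Big(1+\frac b{1-\ep}+o(1)\Big).
\]
By \eqref{eq:k} and \eqref{eq:c1}, the constant control $m^*$ gives $\rho V_0\ge(1-o(1))F(m^*)$. So $\limsup\Lambda\le1+b/(1-\ep)$, which is less than $\Gamma$ for small $b$.

\emph{Case $\lambda\ge\ep$.} Fix $b<b'<\ep$. Then $\rho K_b\to0$, so eventually $S_b\le2K_b$ for every control. Also $D\le D^\ep$, where $D^\ep$ denotes $D$ for $\mu\equiv\ep$. Eventually $\rho\le\rho':=e^{-I(b')/\sigma^2}$. Since $I(b')<\ep^2$, applying \eqref{eq:k} with discount rate $\rho'$ gives $D^\ep\ge(1-o(1))/\rho'$. Thus $1+K_b=o(D^\ep)$, and \eqref{eq:num} yields
\[
V+2h(\ep)\le(1+o(1))(1-b)h(\ep)D^\ep .
\]
On the other hand, $h(y)\ge h(b)\big(1-(b-y)^+/b\big)$. The control $\mu\equiv\ep$ therefore gives
\[
V_0\ge(1-\ep)h(b)\big(D^\ep-2K_b/b\big).
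\]
Hence $\limsup\Lambda\le\frac{(1-b)\ep}{(1-\ep)b}$, which is less than $\Gamma$ for $b$ close to $\ep$.

\emph{Case $0<\lambda<\ep$.} Here $\rho=o(\sigma^2)$. Define $\lambda_0,\lambda_1>0$ and $b$ by
\[
\lambda_0^2=\sigma^2\ln\frac1{\rho\sigma^3},\qquad\lambda_1^2=\sigma^2\ln\frac1{\rho\sigma^{7/2}},\qquad b=\varphi(\lambda_1).
\]
Then $\lambda_0,\lambda_1\to\lambda$, $b\to\varphi(\lambda)\in(0,\ep)$, and $\lambda_1-\lambda_0\ge c\sigma^2\ln(1/\sigma)$.

We have $\rho K_b=O(\sigma^{1/2})$, so eventually $2\rho K_b\le\min(b,1-\ep)$. Lemma~\ref{lem:low} then gives $h(m^*)S_b\le F(m^*)k/\rho$. As $D+k/\rho=1/\rho$, inequality \eqref{eq:num} implies
\[
\rho\big(V+2h(\ep)\big)\le(1+C\sigma^2)F(m^*).
\]
By \eqref{eq:k}, every constant control $m\in[\lambda_0,\ep]$ has $k\le C\sigma^2$.

Pass to a subsequence on which $m^*$ converges. If its limit is at least $\lambda$, use the constant control $\max(m^*,\lambda_0)=m^*+o(1)$. Then \eqref{eq:c1} gives $\limsup\Lambda\le1$. If the limit is less than $\lambda$, use the constant control $\lambda_0$ and apply \eqref{eq:c2} with $y=m^*$. Since $F(m^*)\le(1-b)h(m^*)$, we obtain from \eqref{eq:gamma}
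\[
\Lambda\le(1+C\sigma^2)\frac{1-\varphi(\lambda_1)}{1-\lambda_0}
\le\Gamma(1+C\sigma^2)\frac{1-\lambda_1}{1-\lambda_0}
\le\Gamma(1+C\sigma^2)\Big(1-c\sigma^2\ln\frac1\sigma\Big).
\]
This is less than $\Gamma$ for small $\sigma$, which is the final contradiction.
\end{proof}

\section{Conclusions and Future Work}
\label{sec:concl}

We have measured how much of the optimal profit in~\cite{BCC} depends on unlimited switching. For fixed parameters, Theorem~\ref{thm:approx} shows that $V_N\to V$. In the reduced model, the ratio $V/V_N$ converges uniformly in the parameters. In the full model, its worst case reaches $\Gamma(\ep)$ at a finite $N$ and then stays there, even if pre-planned pulsing is free.

The examples that approach $\Gamma(\ep)$ have an exponentially small discount rate, and we do not claim a gap of this size at the moderate parameters simulated in~\cite{BCC}. Our proof gives no explicit value of $N_0(\ep)$. It would be interesting to know whether $N_0$ can be chosen independently of $\ep$, and to find the exact worst-case ratio for one or two switches. We have not tried to optimize the exponent $1/13$ in Theorem~\ref{thm:approx}.

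\appendix
\section{Piecewise Constant Approximation}

We prove Theorem~\ref{thm:approx}. Constants depend only on $\ep$ and $\delta_0$. Let $Z$ be the reputation under $\mu\equiv\ep$, with absorption time $\zeta$, and put
\[
Gf(y)=\E_y\int_0^\zeta e^{-\rho t}f(Z_t)\,dt,\qquad W=Gh(x),\qquad t_*=\frac1{\rho+\kappa},\qquad\ell=\sigma\sqrt{t_*}+(\beta+\ep)t_* .
\]
Then $V_N\ge(1-\ep)W$. Let $\Q$ be the probability measure $W^{-1}e^{-\rho t}h(Z_t)1_{\{t<\zeta\}}\,dt\,d\PP$, and let $\Q_1$ be the corresponding measure for $h\equiv1$.

\subsection{Estimates for Constant Advertising}

We claim that
\begin{align}
\Q(Z_t<\theta\ell)\le\Q_1(Z_t<\theta\ell)&\le C\theta^{1/3}\qquad(0<\theta<1),\label{eq:space}\\
\int t\,d\Q&\le Ct_* .\label{eq:time}
\end{align}

The first inequality in \eqref{eq:space} holds because $h$ is nondecreasing. For the second, we may assume that $\theta$ is small. Let $\hat Z$ be the diffusion $Z$ reflected at $0$. Let $\gamma_y$ be its law at an independent exponential time of rate $\rho$, when started from $y$. With $k=\E_xe^{-\rho\zeta}$, the strong Markov property gives
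\[
\gamma_x=(1-k)\,\Q_1(Z_t\in\cdot\,)+k\,\gamma_0 .
\]
Since $\gamma_x$ stochastically dominates $\gamma_0$, we get $\Q_1(Z_t<\theta\ell)\le\gamma_0([0,\theta\ell))$.

Started from $0$, the variable $\hat Z_t$ dominates the unreflected process, which is Gaussian with mean and variance
\[
M=(\beta+\ep)\int_0^te^{-\kappa u}du,\qquad s^2=\sigma^2\int_0^te^{-2\kappa u}du .
\]
It also dominates the reflected process with $\beta+\ep$ replaced by $0$, whose law is that of $|\mathcal N(0,s^2)|$. Therefore
\[
\PP_0(\hat Z_t<\theta\ell)\le\frac{\theta\ell}s,\qquad\text{and}\qquad
\PP_0(\hat Z_t<\theta\ell)\le\frac{s^2}{(M-\theta\ell)^2}\quad\text{if }M>\theta\ell .
\]
For $t\ge\theta^{1/3}t_*$ we have $M+s\ge c\theta^{1/3}\ell$. Use the first bound if $s\ge\theta^{2/3}\ell$, and the second otherwise. In both cases the probability is at most $C\theta^{1/3}$. The exponential time is smaller than $\theta^{1/3}t_*$ with probability at most $\theta^{1/3}$, and \eqref{eq:space} follows.

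For \eqref{eq:time}, the Markov property gives $\int t\,d\Q=G(Gh)(x)/W$. In case (i), we have $1/\rho\le Ct_*$. Jensen's inequality gives
\[
Gh(y)\le\frac{h(y+\ell')}\rho,\qquad\ell'=\frac{\beta+\ep}\rho+\frac\sigma{\sqrt\rho}\le C\ell .
\]
Choose a constant $\theta_0$ with $\Q_1(Z_t<\theta_0\ell)\le1/2$. Since $h(\cdot+\ell')$ is nondecreasing, at least half of $G[h(\cdot+\ell')](x)$ comes from states $y\ge\theta_0\ell$. At those states $h(y+\ell')\le Ch(y)$. Hence $G(Gh)(x)\le Ct_*W$.

In case (ii), $t_*\in[1/2,1]$. Measure reputation in units of $\sigma$. Then $Z$ has unit volatility and drift $d-y$, where $d=\ep/\sigma\le1/\delta_0$, and it starts at a point $x\le1+1/\delta_0$. Normalize the rescaled price by $h(1)=1$, so that $h(y)\le1+y$. The generator of $Z$, applied to $f(y)=y+K(1-e^{-(2d+2)y})$, gives
\[
d-y-K(2d+2)e^{-(2d+2)y}(1+y).
\]
This is at most $-(1+y)/2$ for $y\ge2d+1$, and also for the remaining $y\ge0$ if $K=K(\delta_0)$ is large. Thus $G[1+\cdot\,](y)\le2f(y)\le Cy$, and so $G(Gh)(x)\le Cx$.

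For a lower bound on $W$, compare $Z$ with the process having $d=0$. If $p_t$ is the Gaussian transition density of that process, its absorbed density is $p_t(x,y)-p_t(x,-y)$. This is at least $cx$ for $t,y\in[1,2]$. Hence $W\ge cx$, which completes the proof of \eqref{eq:time}.

\subsection{Constructing the Strategy}

By \eqref{eq:trivial} we may assume that $N$ is large. Set
\[
\eta=(N-1)^{-1/13},\qquad\Delta=\eta^{12}t_*,\qquad a=\eta^{-3}(\sigma\sqrt\Delta+\ep\Delta)\le\eta^3\ell .
\]
Take any control $\mu$, with reputation $R$, and write $\nu=\ep-\mu\in[0,2\ep]$. The new strategy repeats this processing effort one period later and slightly reduced. It is $\tilde\mu=\ep-\tilde\nu$, where
\[
\tilde\nu_t=\frac{(1-\eta)e^{-2\kappa\Delta}}{\Delta}\int_{(j-1)\Delta}^{j\Delta}\nu_u\,du\qquad\text{for }t\in[j\Delta,(j+1)\Delta),\quad1\le j\le N-1,
\]
and $\tilde\nu_t=0$ at all other times. It has at most $N$ switches. Let $\tilde R$ and $\tilde\tau$ be its reputation and absorption time. By construction,
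\[
Z_t-\tilde R_t=\int_0^te^{-\kappa(t-v)}\tilde\nu_v\,dv\le(1-\eta)\int_0^te^{-\kappa(t-u)}\nu_u\,du=(1-\eta)(Z_t-R_t).
\]
Thus $\tilde R_t\ge\max(R_t,\eta Z_t)$ for $t<\tau$, and $\tilde\tau\ge\tau$.

Fix $u$ and work on the event $\{u<\tau,\ Z_u\ge a\}$, on which $\tilde R_u\ge\eta a$. By Doob's inequality, with conditional probability at least $1-C\eta^2$ given $\mathcal F_u$,
\[
\sup_{u\le v\le u+2\Delta}\Big|\sigma\int_u^ve^{\kappa(w-u)}dB_w\Big|\le\eta^2a .
\]
When this holds, every $v\in[u,u+2\Delta]$ satisfies
\[
\tilde R_v\ge e^{-2\kappa\Delta}(\tilde R_u-\eta^2a)-2\ep\Delta\ge(1-5\eta)\tilde R_u>0 .
\]
Consequently, for these $v$,
\[
\E\big[h(\tilde R_v)1_{\{v<\tilde\tau\}}\,\big|\,\mathcal F_u\big]\ge(1-C\eta)\,h(R_u)\,1_{\{u<\tau,\ Z_u\ge a\}} .
\]
Insert the definition of $\tilde\nu$, and use Fubini's theorem and $(\rho+\kappa)\Delta\le\eta$. This gives
\[
\E\int_0^{\tilde\tau}e^{-\rho v}\tilde\nu_vh(\tilde R_v)\,dv\ge(1-C\eta)\,\E\int_0^{\tau\wedge(N-1)\Delta}e^{-\rho u}\nu_uh(R_u)1_{\{Z_u\ge a\}}\,du .
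\]

Now split the profit using $1-\mu=(1-\ep)+\nu$. The part with coefficient $1-\ep$ does not decrease when $\mu$ is replaced by $\tilde\mu$. For the other part, note that $\nu_uh(R_u)1_{\{u<\tau\}}\le2\ep h(Z_u)1_{\{u<\zeta\}}$ and $(N-1)\Delta=t_*/\eta$. By \eqref{eq:space} and \eqref{eq:time},
\[
J(\mu)-J(\tilde\mu)\le2\ep W\big[C\eta+\Q(Z_t<\eta^3\ell)+\Q(t>t_*/\eta)\big]\le C\eta W\le\frac{C\eta}{1-\ep}V_N .
\]
Taking the supremum over $\mu$ proves Theorem~\ref{thm:approx}.

\end{document}
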